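# Regulation of unknown analytic passive systems at an energy minimum via saturated controllers with only sampled and delayed measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies passivity-based regulation when the plant is unknown and the loop contains a sampler, a delay, and a saturated actuator. The plants are real-analytic passive systems whose storage function is globally minimized at the target and that satisfy nondegeneracy, growth, and detectability conditions. Periodic rigid-body coordinates are allowed, and no natural damping is needed. We construct one controller that drives each of these plants to the target, exponentially and from every initial state. It reads only exact samples of the integral of the passive output, e.g., the actuated positions. The saturation level can be arbitrarily small, the known delay arbitrarily long, and the sampling arbitrarily slow, provided that it is suitably irregular. Two impossibility results delimit this statement. Even with fast sampling and no delay, no deterministic saturated controller regulates the same class from samples of the passive output itself. Nor does any regulate, from position samples, all plants whose target becomes the energy minimum only after energy shaping.

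**Keywords.** Passivity-based control, damping injection, sampled-data systems, delay, saturation, adaptive control.

## 1 Introduction

A passive system cannot store more energy than it receives. Passivity-based control (PBC) exploits this by placing a minimum of the energy at the target and then extracting energy through damping injection. The second step needs almost no knowledge of the plant, because negative feedback of the passive output $y$ removes energy from any passive system.

Borja, Chan-Zheng, and Scherpen [1] asked how much of this method survives the limitations of real hardware. They showed that both steps can be carried out with saturated inputs and without measuring $y$, provided that a function $\gamma$ with $\dot\gamma=y$ is measured. Their controllers react to $\gamma$ continuously and instantly. Once the signals are sampled, held, and delayed, a force meant to oppose the motion may arrive in phase with it. The usual remedies are a model, natural damping [2], or fast sampling. We show that, for analytic plants regulated at an energy minimum, none of them is needed.

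The starting point is that the work done by a held input equals that input times the increment of $\gamma$. Samples of $\gamma$ therefore give an exact account of the supplied energy, however late they arrive. This identity underlies the sampled port-Hamiltonian systems of [3] and the sampled negative imaginary systems of Shi, Petersen, and Vladimirov [4], which is the closest earlier work. Our setting differs from that of [4] as follows:

- (i) The controller has no access to recent samples.
- (ii) No condition couples the storage functions of plant and controller.
- (iii) Rigid-body coordinates are also brought to their targets.

Other approaches to sampling, delay, and uncertainty compare with ours in the following ways:

- (i) Predictors [5], their learned approximations [6], and bounded feedbacks for linear plants [7] tolerate long delays but use a model.
- (ii) Emulation [8] and recent velocity-free funnel control [9] need a delay below a plant-dependent bound.
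- (iii) Classical universal controllers [10] address linear plants with unbounded inputs. For plants with an unknown Lipschitz drift, slow sampling defeats every controller [11]. No such threshold exists for the class considered here.

The contributions are:

- **C1** One saturated controller regulates, globally and exponentially, every analytic passive plant that satisfies the energy-minimum, growth, and detectability conditions of Assumptions 1 and 2. This holds for any known delay and any rich sampling schedule, and rich schedules can be arbitrarily slow (Propositions 1 and 3).
- **C2** No deterministic saturated controller achieves this from samples of $y$, at any sampling rate (Proposition 5).
- **C3** No deterministic saturated controller that samples $\gamma$ achieves it if only the *shaped* energy is required to be minimal at the target (Proposition 6).

To the best of our knowledge, these results are new. The controller borrows projected online gradient descent [12], its analysis under delay [13], kernel regressors as used in nonparametric adaptive control [14], and gain switching in the spirit of [15].

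Section 2 states the problem, and Section 3 solves it. Section 4 contains the impossibility results. Sections 5 and 6 verify the assumptions for several physical systems, and Section 7 concludes.

**Caveat:** the positive constants $c$ and $C$ may change from line to line. They may always depend on the plant, the saturation level, the schedule, and the delay.

**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector or square-summable sequence, and the Frobenius norm of a matrix, possibly with infinitely many columns. The function $\tanh$ acts entrywise, and $\Phi(\theta)$ is the sum of $\ln\cosh$ over the entries of $\theta$. We write $[v]:=(v/\|v\|,\|v\|)$ for $v\neq0$, and $[0]:=0$. The matrix $J$ consists of the first $r$ columns of $I_m$. If $r=0$, all terms involving $J$, $\theta$, or $\nu$ are absent.

## 2 Preliminaries and problem setting

Consider
$$\dot x=f(x)+g(x)u,\qquad y=\frac{d}{dt}\gamma(x),\tag{1}$$
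with $x\in\mathbb R^n$ and $u,\gamma(x)\in\mathbb R^m$. An input is *admissible* if $\|u\|_\infty\le\alpha$, where $\alpha>0$ is given. The target is $x=0$, with $\gamma(0)=0$. We suppose that the constant input that holds the target is known and has been absorbed into $f$.

The sampling instants are $t_0=0$ and $t_{k+1}=t_k+h_k$, and $u(t)=u_k$ on $[t_k,t_{k+1})$. A subscript $k$ denotes the value at $t_k$. We define
$$\Delta_k:=\gamma_{k+1}-\gamma_k,\qquad v_{s,\ell}:=(\Delta_s,\dots,\Delta_{s+\ell-1}),\qquad \mathbf h_{s,\ell}:=(h_s,\dots,h_{s+\ell-1}).$$

Sampling with a fixed period $h$ cannot work for all plants. Indeed, a harmonic oscillator of period $h$ satisfies $x_{k+1}=x_k$ for every held input. We therefore require some irregularity.

**Definition 1.** A word $\mathbf h\in\mathbb R^\ell$ is *recurrent* if, for each neighborhood $\mathcal U$ of $\mathbf h$, the set $\{s:\mathbf h_{s,\ell}\in\mathcal U\}$ is infinite and has bounded gaps. A schedule is *rich* if $0<\inf h_k\le\sup h_k<\infty$ and, for each $\ell$, the recurrent words of length $\ell$ have positive Lebesgue measure.

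**Proposition 1.** *For any $h,\sigma>0$, the following schedule, with values in $[h,h+\sigma]$, is rich:*
$$h_k=h+\sigma\sum_{j\ge1}2^{-j}\sin^2(\pi ke^j).$$

*Proof.* On $(\mathbb R/\mathbb Z)^{\mathbb N}$, put $H(\varphi)=h+\sigma\sum_j2^{-j}\sin^2(\pi\varphi_j)$ and $\omega=(e^j)_{j\ge1}$. Since $e$ is transcendental, Kronecker's theorem shows that translation by $\omega$ is minimal. Hence, $k\omega$ visits each nonempty open set with bounded gaps, and every word $(H(\varphi+i\omega))_{0\le i<\ell}$ is recurrent.

The Jacobian of this word with respect to $\varphi_1,\dots,\varphi_\ell$ is a nonzero multiple of $\det[\sin2\pi(\varphi_j+ie^j)]$. Its Fourier coefficient of index $(1,\dots,1)$ is a nonzero multiple of a Vandermonde determinant with distinct nodes. Thus, the Jacobian is nonzero somewhere, and the recurrent words contain an open set. ∎

**Problem formulation.** Given $\alpha>0$, a rich schedule, and an integer $d\ge0$, find a controller such that:

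- The input $u_k$ is admissible and uses only the samples $\gamma_j$ with $j\le k-d$.
- It does not depend on $f$, $g$, the storage function, or the dimension $n$.
- Every closed-loop solution satisfies $x(t)\to0$.

Varying delays with a known bound reduce to this setting through time stamps and buffers.

## 3 Control design

The first assumption says that the target minimizes the energy. It allows $r$ rigid-body coordinates, along which the energy exerts no restoring force. The number $r$ is part of the task and is known.

**Assumption 1.** The maps $f,g,\gamma$ are real analytic, and $x=(\xi,\theta)$ with $\theta=J^\top\gamma(x)\in\mathbb R^r$, $0\le r\le m$. There is an analytic function $S$ such that:

- (a) $\dot S\le u^\top y$ for admissible $u$.
- (b) $f$, $g$, $\nabla\gamma$, and $S$ are periodic in each entry of $\theta$.
- (c) $S(0,\theta)=0$, $\nabla^2_\xi S(0,\theta)>0$, $S>0$ for $\xi\ne0$, and $\min_\theta S\to\infty$ as $\|\xi\|\to\infty$.
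- (d) Either $\|y\|\le C(1+S)$ for admissible $u$, or $\|\gamma\|^2\le C(1+S)$.

By (a), the energy dissipated during one sampling interval is
$$D_k:=S_k-S_{k+1}+u_k^\top\Delta_k\ge0.\tag{2}$$
Gronwall's lemma in the first case of (d), and Young's inequality in the second, give
$$1+S(x(t))+\|\gamma(x(t))-\gamma_k\|\le C(1+S_k),\qquad t\in[t_k,t_{k+1}].\tag{3}$$
In particular, solutions under held admissible inputs exist for all $t\ge0$.

Each point $(0,\theta)$ is an equilibrium for $u=0$. Indeed, the set $\{S=0\}$ is then invariant, and on it (a) reads $u^\top y\ge0$, which forces $y=0$ at $u=0$. Therefore, wherever $\xi$ is bounded,
$$c\|\xi\|^2\le S\le C\|\xi\|^2,\qquad\|\nabla S\|\le C\|\xi\|,\qquad\|\dot x\|+\|y\|\le C(\|\xi\|+\|u\|).\tag{4}$$

**Assumption 2.** If $u=J\nu$ is constant, $\|\nu\|_\infty<\alpha$, and $y(t)=0$ for all $t\ge0$, then $\nu=0$ and $\xi(t)\to0$. The same holds for the linearization of (1) at each $(0,\theta)$.

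**Remark 1.** For $r=0$, this is zero-state detectability of the plant and of its linearization. In general, it asks no more than ideal PBC does. A motion as in Assumption 2 is also a motion under the continuous law $u=-\alpha J\tanh(\theta-\theta_*)-\tanh y$ for a suitable $\theta_*$, and likewise after linearization. Hence, the assumption holds whenever this law makes each $(0,\theta_*)$ globally attractive with a Hurwitz linearization.

We now build a regressor from delayed data. For $w\in\mathbb R^N$, let
$$\Gamma(w):=e^{-\|w\|^2/2}\big(w^\kappa/\sqrt{\kappa!}\big)_{\kappa},$$
where $\kappa$ runs over all multi-indices. Then $\Gamma(w)^\top\Gamma(w')=e^{-\|w-w'\|^2/2}$. The sequence $\phi_k$ has one block for each $\ell\ge1$, namely
$$2^{-\ell}\tanh(\|v_{s,\ell}\|)\,\Gamma\big([v_{s,\ell}],\mathbf h_{s,2\ell+d}\big),\qquad s=k-d-\ell,\tag{5}$$
and this block is zero if $s<0$. Thus, $\phi_k$ uses only the schedule and the samples up to $k-d$. Moreover,
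$$\|\phi_k\|^2\le\min\Big\{1,\;2\sum_{0\le j<k-d}4^{j-k+d}\|\Delta_j\|^2\Big\}.\tag{6}$$

The next proposition shows that some linear function of $\phi_k$ acts as a damper. This function depends on the plant, and the controller will not need to know it.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold and the schedule is rich. Fix $B>0$. There are constants $c,C,\lambda_0>0$, an integer $M$, an infinite set $\mathcal G$ of sampling instants with bounded gaps, and a matrix $\Theta$ with $\|\Theta\|\le1$ that have the following property.*

*Take a solution under held admissible inputs on any $K$ consecutive intervals, renumbered from $0$, with $S_k\le B$. Take any $\nu_0,\dots,\nu_K$ with $\|\nu_k\|_\infty\le\alpha/2$, and put*
$$\rho_k:=\|(\xi_k,\nu_k)\|,\qquad\delta_k:=\|u_k-J\nu_k\|+\|\nu_{k+1}-\nu_k\|.$$
*Then:*

*(i) If $t_s\in\mathcal G$ and $0\le s\le K-M$, then*
$$\rho_s^2\le C\sum_{j=s}^{s+M-1}(D_j+\delta_j^2+\|\Delta_j\|^2).$$

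*(ii) If $\beta_k=\beta_0(1+\lambda)^k$ with $\beta_0>0$ and $0\le\lambda\le\lambda_0$, then*
$$cX\le\sum_{k<K}\beta_k\Delta_k^\top\Theta\phi_k+CY,\tag{7}$$
*where*
$$X:=\sum_{k<K}\beta_k(\rho_k^2+\|\Delta_k\|^2),\qquad Y:=\sum_{k<K}\beta_k(D_k+\delta_k^2)+\max_{k<K}\beta_k\rho_k^2.$$

*Proof.* By (3), (4), and Gronwall's lemma, for bounded $k-s\ge0$ we have
$$\rho_k+\|\Delta_k\|\le C(\rho_s+\delta_s+\dots+\delta_k).\tag{8}$$
We first establish an inequality on a single window, in three steps.

*Step 1: constant inputs.* For $z=(\xi,\theta,\nu)$ with $\|\nu\|_\infty<\alpha$, start (1) at $(\xi,\theta)$ with $u=J\nu$. Let $G(t,z)$ be the change of $\gamma$ over $[0,t]$, and let
$$D(t,z):=S(x(0))-S(x(t))+\nu^\top J^\top G(t,z),$$
which is nondecreasing in $t$. Let $G^0,D^0$ be the same quantities for the linearization at $(0,\theta)$, with the quadratic part of $S$ as storage. Both $G$ and $G^0$ are analytic, and $G^0$ is linear in $(\xi,\nu)$.

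Write $(\xi,\nu)=\rho\omega$ with $\|\omega\|=1$. By Taylor's formula, $\hat G:=G/\rho$ and $\hat D:=D/\rho^2$ extend continuously to $\rho=0$. There they equal $G^0$ and $D^0$ evaluated at $(\xi,\nu)=\omega$. Let $\mathcal Z$ be the compact set of triples $z=(\rho,\omega,\theta)$ with $\rho\ge0$, $S(\xi,\theta)\le B$, and $\|\nu\|_\infty\le\alpha/2$, where $\theta$ is taken modulo its periods.

If $\hat G(\cdot,z)\equiv0$, Assumption 2 shows that the input is zero and the initial energy is eventually dissipated. Thus, $\hat D(t,z)>0$ for large $t$. Such points $z$ form a compact set. Hence, there are $T,c_0>0$ such that $\hat G(\cdot,z)\not\equiv0$ for all $z$ in the compact set
$$\mathcal Z_1:=\{z\in\mathcal Z:\hat D(T,z)\le c_0\}.$$

*Step 2: a predictor.* We use the following theorem of Sontag [16, Theorem 2]. Let $F(t,z)$ be real analytic for $t>0$ and $z$ in a connected open subset of $\mathbb R^N$. Then, for almost every choice of $2N+1$ times, equality of $F(\cdot,z)$ and $F(\cdot,z')$ at these times implies equality at all times, for all $z,z'$.

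Set $L=2(n+r)+1$. By richness, there is a recurrent word $\mathbf h^0$ of length $2L+d$ such that the partial sums of its first $L$ letters have this property for every entry of $G$ and $G^0$, and so do those of its last $L$ letters. Let $\hat v(z)$ and $\hat v'(z)$ collect the first $L$ and the last $L$ increments of $\hat G(\cdot,z)$ along $\mathbf h^0$.

Neither vector vanishes on $\mathcal Z_1$. Otherwise, comparing the state at the start of that window with an equilibrium shows that $\hat G(\cdot,z)$ is eventually constant. By analyticity, it is then identically zero.

Next, on $\mathcal Z_1$ the pair $(\hat v/\|\hat v\|,\rho\|\hat v\|)$ determines $\hat v'/\|\hat v'\|$. Indeed, two points with the same pair either both have $\rho>0$ or both have $\rho=0$. In the first case they have the same $\rho\hat v$, and hence the same response $G$. In the second, their responses $G^0$ are positive multiples of each other, by linearity.

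Since $\mathcal Z_1$ is compact, the map from the pair to $\hat v'/\|\hat v'\|$ is continuous. Extend it by Tietze's theorem to a bounded continuous map $\Psi=(\Psi_0,\dots,\Psi_{L-1})$, where each $\Psi_i$ takes values in $\mathbb R^m$. On $\mathcal Z_1$,
$$\|\hat v\|\,\Psi\big(\hat v/\|\hat v\|,\rho\|\hat v\|\big)^\top\hat v'=\|\hat v\|\,\|\hat v'\|\ge c.\tag{9}$$

*Step 3: perturbation.* Choose $M\ge2L+d$ with $M\inf h_k\ge T$. Write $v_s=v_{s,L}$ and $v_s'=v_{s+L+d,L}$. We claim that, for some neighborhood $\mathcal U$ of $\mathbf h^0$,
$$c\rho_s^2\le\|v_s\|\Psi([v_s])^\top v_s'+C\sum_{j=s}^{s+M-1}(D_j+\delta_j^2)\tag{10}$$
whenever $\mathbf h_{s,2L+d}\in\mathcal U$ and $0\le s\le K-M$.

Put $\bar\delta=\delta_s+\dots+\delta_{s+M-1}$. By (8), the first term on the right is at least $-C(\rho_s+\bar\delta)^2$. It therefore suffices to show that either this term or the sum is at least $c\rho_s^2$. For a small fixed $\eta>0$, the latter holds if $\bar\delta\ge\eta\rho_s$.

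Otherwise, compare the solution on $[t_s,t_{s+M}]$ with the motion of Step 1 for $z=(\xi_s,\theta_s,\nu_s)$. Their inputs differ by at most $\eta\rho_s$. Hence, their states and outputs $y$ differ by at most $C\eta\rho_s$. By (4), their dissipated energies differ by at most $C\eta\rho_s^2$. There are two cases:

- If $z\notin\mathcal Z_1$, then $\sum_jD_j\ge(c_0-C\eta)\rho_s^2$.
- If $z\in\mathcal Z_1$, then $(v_s,v_s')/\rho_s$ is uniformly close to $(\hat v,\hat v')$ when $\eta$ and $\mathcal U$ are small. By (9) and uniform continuity, the first term is at least $c\rho_s^2$.

This proves (10).

To prove (i), take a continuous function $\chi$ with values in $[0,1]$, supported in $\mathcal U$ and equal to one near $\mathbf h^0$. Put $\chi_s=\chi(\mathbf h_{s,2L+d})$ and $\mathcal G=\{t_s:\chi_s=1\}$. This set has bounded gaps, and (i) follows from (10) because $\Psi$ is bounded.

To prove (ii), let $\lambda\le1$. All but a bounded number of the indices $k<K$ follow, within a bounded distance, some $s\in[0,K-M]$ with $\chi_s=1$. Thus, (8) and (10) yield
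$$cX\le\sum_{s=0}^{K-M}\beta_s\chi_s\|v_s\|\Psi([v_s])^\top v_s'+CY.$$
We collect the terms that multiply each $\Delta_k$. To this end, define
$$\tau_k:=\sum_{i=0}^{L-1}\Big(\chi_s\|v_s\|\Psi_i([v_s])\Big)_{s=k-d-L-i}.$$
Replacing $\beta_s$ by $\beta_k$ costs at most $C\lambda X$. By (8), the boundedly many terms at the two ends cost at most $CY$. Hence,
$$cX\le\sum_{k=2L+d}^{K-1}\beta_k\Delta_k^\top\tau_k+C\lambda X+CY.\tag{11}$$

Let $v$ and $w$ be the window and the argument of $\Gamma$ in the block $\ell=2L$ of (5). Each $v_s$ occurring in $\tau_k$ is a subvector of $v$. Since $\Psi$ is bounded and continuous, $\tau_k/\tanh\|v\|$ is a continuous function of $w$ on the compact set of unit directions, bounded norms (zero included), and words.

By the Weierstrass theorem, this function is within any $\eta'>0$ of a polynomial map times $e^{-\|w\|^2/2}$. Thus, some $\Theta$ acting only on this block satisfies $\|\Theta\phi_k-\tau_k\|\le\eta'\|v\|$ for $k\ge2L+d$, while $\Theta\phi_k=0$ for smaller $k$. Substitution into (11) costs at most $C\eta'X$. Choose $\eta'$ and $\lambda_0$ small, and divide by $\max\{1,\|\Theta\|\}$. ∎

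We can now define the controller. Fix $0<\varepsilon_0\le\min\{1,\alpha/2\}$ and $0<b\le1$. The controller runs in *stages*, with gains $\varepsilon=\varepsilon_0,\varepsilon_0/2,\varepsilon_0/4,\dots$. At the start of each stage, the index $k$ is reset to zero and earlier data are discarded. Within a stage, $u_k=0$ for $k<d$, and
$$u_k=-\varepsilon Z_{k-d}\,\phi_k-\varepsilon^2J\tanh\theta_{k-d},\qquad k\ge d.\tag{12}$$
The dynamic extension starts from $Z_0=0$ and $N_0=0$, and obeys
$$Z_{k+1}=\Pi\big(Z_k+\varepsilon\beta_k\Delta_k\phi_k^\top\big),\qquad N_{k+1}=N_k+\beta_k\|\Delta_k\|^2,\tag{13}$$
where $\Pi(Z):=Z/\max\{1,\|Z\|\}$ and $\beta_k:=b^{-2}(1+\varepsilon^6)^k$. The next stage starts at the first $k\ge d$ with $N_{k-d}>\varepsilon^{-3/2}$.

The threshold balances two effects. Learning and delay inject energy of order $\varepsilon^2N$, which is summable over the stages. On the other hand, for small $\varepsilon$ the learned damping keeps $N$ of order $1/\varepsilon$, so the threshold is never reached. The following proposition is the main result.

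**Proposition 3.** *Suppose that Assumptions 1 and 2 hold. Consider (1) in closed loop with (12)–(13), for any rich schedule and any $d\ge0$. Then:*

*(i) The input $u_k$ is admissible and uses only the samples up to $k-d$.*

*(ii) With $C$ independent of $x(0)$, $\varepsilon_0$, and $b$,*
$$1+S(x(t))\le e^{C\sqrt{\varepsilon_0}}\big[1+S(x(0))+\varepsilon_0^2\Phi(\theta(0))\big],\qquad t\ge0.$$

*(iii) For every $x(0)$ there are finitely many stages, and $x(t)$ and $u(t)$ tend to zero exponentially. The rate and the constant may depend on $x(0)$.*

*(iv) If $\|x(0)\|\le b$, then $\|x(t)\|\le Cb$ for all $t\ge0$, with $C$ independent of $b$.*

*Proof.* Claim (i) follows from $\|Z_k\|\le1$, (5), (6), and $\varepsilon+\varepsilon^2\le\alpha$.

For the remaining claims, work within one stage and put
$$V:=S+\varepsilon^2\Phi(\theta),\qquad\mu_k:=\beta_k\|\Delta_k\|^2,\qquad Q_k:=\tfrac12\|Z_k-\Theta\|^2,$$
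where $\|\Theta\|\le1$. Call an index $K$ *regular* if $N_K\le\varepsilon^{-3/2}$. A stage ends $d+1$ steps after its last regular index.

Since $\tanh$ is $1$-Lipschitz, (2) and (12) give, for $k\ge d$,
$$V_{k+1}-V_k+D_k\le-\varepsilon\Delta_k^\top Z_{k-d}\phi_k+\varepsilon^2\|\Delta_k\|\sum_{j=k-d}^k\|\Delta_j\|.$$
Let $a_k=\varepsilon\beta_k\|\Delta_k\|\|\phi_k\|$. The projection $\Pi$ is nonexpansive, so $\|Z_{k+1}-Z_k\|\le a_k$ and
$$Q_{k+1}-Q_k\le\varepsilon\beta_k\Delta_k^\top(Z_k-\Theta)\phi_k+\tfrac12a_k^2.$$
Combining these inequalities, and using $\beta_{k+1}\le2\beta_k$, we obtain
$$\beta_k\big(V_{k+1}-V_k+D_k+\varepsilon\Delta_k^\top\Theta\phi_k\big)+Q_{k+1}-Q_k\le C\varepsilon^2\sum_{j=k-d}^k\mu_j\big(1+\beta_j\|\phi_j\|^2\big).\tag{14}$$

To prove (ii), take $\Theta=0$ and $H_k:=V_k+Q_k/\beta_k$. Then $H_d=V_d$, and since $\beta_k$ increases,
$$H_{k+1}\le H_k+C\varepsilon^2\sum_{j=k-d}^k\mu_j\big(b^2+\|\phi_j\|^2\big).\tag{15}$$
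Thus, $V_K\le V_d+C\sqrt\varepsilon$ for every regular $K\ge d$. This covers all but at most $2d+1$ steps of the stage. On any step, for $t\in[t_k,t_{k+1}]$ and some $\bar\theta$ between $\theta_k$ and $\theta(t)$,
$$V(x(t))-V_k\le\big(\|u_k\|+\varepsilon^2\|\tanh\bar\theta\|\big)\|\gamma(x(t))-\gamma_k\|.\tag{16}$$
By (3), this is at most $C\varepsilon(1+V_k)$. Hence, $1+V$ grows by at most a factor $e^{C\sqrt\varepsilon}$ during a stage. Halving $\varepsilon$ does not increase $V$. Multiplying over the stages proves (ii), even with $V$ in place of $S$ on the left.

To prove (iii), choose $B$ such that $V\le Bb^2$ along the whole solution. We first show that a stage with small $\varepsilon$ never ends. In this part, the constants depend on $B$, but not on $\varepsilon$ or $b$.

Apply Proposition 2 with $\nu_k=-\varepsilon^2\tanh\theta_k$ and $\lambda=\varepsilon^6$, and use its matrix $\Theta$ in (14). We have $\|\tanh\theta\|^2\le2\Phi(\theta)$ and
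$$\varepsilon^2\Phi(\theta_k)\le\min\{B,\|\theta_k\|^2\}\le C\|\tanh\theta_k\|^2.$$
Together with (4), this gives
$$c\varepsilon^4V_k\le\rho_k^2\le CV_k.\tag{17}$$
For $k\ge d$, (12) and (4) yield
$$\delta_k\le\varepsilon\|\phi_k\|+\varepsilon^2\sum_{j=k-d}^k\|\Delta_j\|,\qquad\|\Delta_k\|^2\le C\big(V_k+V_{k-d}+\varepsilon^2\|\phi_k\|^2\big).\tag{18}$$
For $k<d$, the input is zero and $\beta_k(V_{k+1}+D_k+\delta_k^2)+\mu_k\le C$. In particular, $d$ is regular when $\varepsilon$ is small.

Let $K\ge d$ be regular, and put $W=\max_{k\le K}\beta_kV_k$. By (6), $\beta_k\|\phi_k\|^2\le C\sum_{j<k}2^{j-k}\mu_j$. Hence, (18) gives $\mu_k\le CW+C\varepsilon^2\max_{j<k}\mu_j$. For small $\varepsilon$, it follows that
$$\max_{k\le K}\big(\mu_k+\beta_k\|\phi_k\|^2\big)\le CW,\qquad\sum_{k<K}\beta_k\delta_k^2\le C+C\varepsilon^2N_K\le C.\tag{19}$$

Now sum (14) over $d\le k<K$. By (19), the right-hand sides add up to at most $C\sqrt\varepsilon(1+W)$. By (17), summation by parts on the left produces an error of at most
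$$\varepsilon^6\sum_{k\le K}\beta_kV_k\le C\varepsilon^2X+\varepsilon^6W.$$
Since $Q_d\le1/2$ and $\phi_k=0$ for $k\le d$, we get
$$\beta_KV_K+\sum_{k<K}\beta_kD_k+\varepsilon\sum_{k<K}\beta_k\Delta_k^\top\Theta\phi_k\le C+C\varepsilon^2X+C\sqrt\varepsilon\,W.$$
Insert (7), noting that $Y\le\sum_{k<K}\beta_kD_k+C+CW$. For small $\varepsilon$, the result is
$$\beta_KV_K+c\varepsilon X\le C+C\sqrt\varepsilon\,W.\tag{20}$$
The same bound holds at every index between $d$ and $K$, so $W\le C$. Then (19) and (20) imply
$$N_{K+1}\le X+\mu_K\le C/\varepsilon\le\varepsilon^{-3/2}.$$
By induction, all indices are regular. Thus, there is $\varepsilon_*(B)>0$ such that no stage with $\varepsilon\le\varepsilon_*(B)$ ends, and the number of stages is finite.

Consider the last stage, whose gain need not be small, and let the constants depend on the solution. Since $N_k$ is bounded, $\Delta_k$ decays exponentially. By (6) and (18), so do $\phi_k$ and $\delta_k$. Hence, (2) gives $S_{k+1}\le S_k+Ce^{-ck}$. For $t_s\in\mathcal G$, Proposition 2(i) and (2) give
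$$cS_s\le\rho_s^2\le C(S_s-S_{s+M})+Ce^{-cs}.$$
Thus, $S_{s+M}\le(1-c)S_s+Ce^{-cs}$ on a set with bounded gaps, and $S_k$ decays exponentially. The last display and (8) show that $\rho_k$ does too. Therefore, $\xi_k$ and $\tanh\theta_k$ decay exponentially, and so do $x_k$ and $u_k$. Inequality (4) covers the times between samples.

To prove (iv), note that (ii) bounds $V$ independently of $b$. Within a stage, put $V_k^+=b^2+\max_{j\le k}V_j$. We claim that $\|\phi_k\|^2\le CV_k^+$. For $\varepsilon$ below a fixed $\varepsilon_1$, this follows from (6) and (18), as in (19). For $\varepsilon>\varepsilon_1$, it follows from $\|\phi_k\|^2\le b^2N_{k-d}\le b^2\varepsilon_1^{-3/2}$.

Consequently, $\|u_k\|\le C\varepsilon\sqrt{V_k^+}$, and by (4) the right side of (16) is at most $C\varepsilon V_k^+$. Likewise, the increment in (15) is at most $C\varepsilon^2V_k^+\sum_{j=k-d}^k\mu_j$. The discrete Gronwall lemma shows that $V^+$ grows by at most a factor $e^{C\sqrt\varepsilon}$ per stage. Hence, $V\le Bb^2$ with $B$ independent of $b$. By the proof of (iii), all gains are at least $\min\{\varepsilon_0,\varepsilon_*(B)/2\}$. Therefore, $\|x\|^2\le CV\le Cb^2$. ∎

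**Remark 2.** The matrix $Z_k$ is a finite combination of the matrices $\Delta_j\phi_j^\top$, and each $\phi_j^\top\phi_k$ is a finite sum of Gaussians. Thus, each input is computed in finitely many operations, although the memory grows with time.

## 4 On the role of the measurements and the energy minimum

Proposition 3 measures $\gamma$ rather than $y$, and it requires the open-loop energy to be minimal at the target. We now show that neither feature can simply be removed.

In this section, the schedule is any increasing sequence $t_k\to\infty$, and there is no delay. A *controller* is any sequence of maps that assign $u_k\in[-\alpha,\alpha]$ to the samples taken at $t_0,\dots,t_k$. No continuity or bound on memory is required.

Consider the plants
$$\dot q=a(x)p,\qquad\dot p=a(x)\big(u-P'(q)\big),\qquad\dot\zeta=-\zeta,\tag{21}$$
where $x=(q,p,\zeta)$, $P$ is a polynomial, and $a>0$ is analytic. They satisfy $\dot S\le uy$ with $\gamma=q$, $y=a(x)p$, and $S=P(q)+\frac12(p^2+\zeta^2)$. In the spirit of [11], we build the unknown function along a diverging trajectory.

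**Proposition 4.** *For each $k\ge0$, let $a_k>0$, and let $(q_k,p_k)$ and $(q_{k+1},p_{k+1})$ lie on a nonconstant periodic orbit $O_k$ of $\dot q=p$, $\dot p=u_k-P'(q)$. Suppose that the distance from $O_k$ to the origin tends to infinity, and put $x_k=(q_k,p_k,e^{-t_k})$. Then there is an analytic $a>0$ with $a(x_k)=a_k$ such that (21), under the held inputs $u_k$, has a solution with $x(t_k)=x_k$ for all $k$.*

*Proof.* For any $a$, the solution that starts from $x_k$ at time $t_k$ stays in $\mathcal C_k:=O_k\times[e^{-t_{k+1}},e^{-t_k}]$ until $t_{k+1}$. Choose continuous functions $\psi_k,\tilde\psi_k:\mathbb R^3\to[0,1]$, with pairwise disjoint compact supports that tend to infinity, such that:

- $\psi_k(x_k)=1$.
- $\tilde\psi_k=1$ on the part of $\mathcal C_k$ that corresponds to the middle third of $[t_k,t_{k+1}]$.
- Only $\psi_k$, $\tilde\psi_k$, and $\psi_{k+1}$ can be nonzero on $\mathcal C_k$.

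Put $\Lambda_k=1+|\ln a_k|$. By adding full periods, choose a travel time $T_k>h_ke^{1+\Lambda_k+\Lambda_{k+1}}$ from $(q_k,p_k)$ to $(q_{k+1},p_{k+1})$ along $O_k$. Then choose $\tilde\Lambda_k$ with $h_ke^{\tilde\Lambda_k-1}>3T_k$.

We smooth the bumps as in Whitney [17]. Convolving a continuous compactly supported function with a narrowing Gaussian gives entire functions that converge to it uniformly on $\mathbb R^3$. If it vanishes on the real ball of radius $3R$, they converge uniformly to zero on the complex ball of radius $R$. Hence, there are entire functions $F_k,\tilde F_k$, real on $\mathbb R^3$, such that $\sum_k(\Lambda_k|F_k|+\tilde\Lambda_k|\tilde F_k|)$ converges locally uniformly on $\mathbb C^3$ and
$$\sum_k\Big(\Lambda_k\sup_{\mathbb R^3}|F_k-\psi_k|+\tilde\Lambda_k\sup_{\mathbb R^3}|\tilde F_k-\tilde\psi_k|\Big)<1.$$

For $\lambda_k\in[-\Lambda_k,\Lambda_k]$ and $\tilde\lambda_k\in[0,\tilde\Lambda_k]$, the function $a=\exp\sum_k(\lambda_kF_k+\tilde\lambda_k\tilde F_k)$ is analytic. We need
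$$\ln a(x_k)-\ln a_k=0,\qquad\int_{t_k}^{t_{k+1}}a\,dt-T_k=0,$$
where the integral is taken along the solution from $x_k$. Both left sides are continuous on the compact product of the parameter intervals. The first is negative at $\lambda_k=-\Lambda_k$ and positive at $\lambda_k=\Lambda_k$. The second is negative at $\tilde\lambda_k=0$ and positive at $\tilde\lambda_k=\tilde\Lambda_k$. By the Poincaré–Miranda theorem, any finitely many of these equations have a common solution. By compactness, all of them do. ∎

For $P=q^2/2$, every plant (21) satisfies Assumptions 1 and 2 with $r=0$. Indeed, $\gamma^2\le2S$, and $u=y\equiv0$ forces $p=q=0$, also for the linearization. Proposition 3 thus regulates all of them from delayed samples of $q$.

**Proposition 5.** *Let $P=q^2/2$. No controller that reads only the samples $y(t_k)$ achieves $x(t)\to0$ for all plants (21) and all initial states.*

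*Proof.* The orbit $O_k$ is a circle centered at $(u_k,0)$. Denote its radius by $R_k$.

We first show that any sequences $y_k\in\mathbb R$ and $u_k\in[-\alpha,\alpha]$ with $\sum_k|u_{k+1}-u_k|=\infty$ are produced by some plant, with $R_k\ge\alpha+2$ and $R_k\to\infty$. Choose $(q_0,p_0)$ with $R_0\ge\alpha+4$ and $\operatorname{sgn}p_0=\operatorname{sgn}y_0$. The circle $O_k$ contains a point with $p=0$ at distance $R_k+|u_{k+1}-u_k|$ from $(u_{k+1},0)$. Choose $(q_{k+1},p_{k+1})\in O_k$ at or near this point, so that $\operatorname{sgn}p_{k+1}=\operatorname{sgn}y_{k+1}$ and
$$R_{k+1}\ge R_k+|u_{k+1}-u_k|-2^{-k}.$$
Now apply Proposition 4 with $a_k=y_k/p_k$, or with $a_k=1$ if $y_k=0$.

Suppose that a controller regulates all the plants. Take any finite record $y_0,\dots,y_N$, together with the controller's responses $u_0,\dots,u_N$. Extend both sequences artificially so that the input has infinite variation. The construction gives a plant that reproduces the finite record in closed loop, with $R_N\ge\alpha+2$.

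This closed-loop solution converges, so eventually $R_k\le\alpha+1$. Since $|R_{k+1}-R_k|\le|u_{k+1}-u_k|$, the record has a finite extension along which the controller's input varies by at least one. Repeating the argument yields an infinite record along which the controller's input has infinite variation. The construction realizes this record as an unbounded closed-loop solution, which is a contradiction. ∎

For the second result, let $P=\frac\alpha4(q^2-1)^2$. Consider (21) together with the plants
$$\dot q=a(\zeta)\big(u-P'(q)\big),\qquad\dot\zeta=-\zeta,\tag{22}$$
where $a>0$ is analytic, $\gamma=q$, and $S=P(q)+\zeta^2/2$.

All these plants admit the energy shaping of [1], with common gains. Indeed, $\tanh2q>q-q^3$ for $q>0$. Hence, $P+\frac\alpha2\ln\cosh2q$ has a nondegenerate minimum at zero and no other critical point. Once $-\alpha\tanh2q$ is added to the input in continuous time, every such plant satisfies Assumptions 1 and 2.

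**Proposition 6.** *Let $P=\frac\alpha4(q^2-1)^2$. No controller that reads only the samples $q(t_k)$ achieves $x(t)\to0$ for all plants (21) and (22) and all initial states.*

*Proof.* Suppose that one does, and start (22) at $q=\zeta=1$. Then $|q|\le2$ for all time. The record $q_0,\dots,q_N$ is determined by the numbers
$$A_k=\int_{t_k}^{t_{k+1}}a(e^{-t})\,dt,\qquad k<N.$$
Every finite list of positive numbers arises in this way. Indeed, the attainable lists form a convex set, which is dense in the open positive orthant by the Weierstrass theorem.

Assume that $A_0,\dots,A_{N-1}$ give $|q_N|\ge1/2$, and take a plant with these values. Since its solution converges, there is a first $k\ge N$ with $|q_{k+1}|<1/4$. The position is not constant on $[t_k,t_{k+1}]$. If $u_k$ were held forever, $q$ would therefore tend to a root of $P'=u_k$ with $P''\ge0$, that is, with $|q|\ge1/\sqrt3$.

Thus, by enlarging $A_k$ alone, we make $q$ cross $[1/4,1/2]$ or $[-1/2,-1/4]$ and end with $|q_{k+1}|\ge1/2$. Induction gives an infinite record $(q_k,u_k)$, consistent with the controller, that contains infinitely many crossings.

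The supplied energy along this record is
$$E_k:=\sum_{j<k}u_j(q_{j+1}-q_j)=P(q_k)+\int_0^{t_k}|u-P'(q)|\,|\dot q|\,dt.$$
Each crossing adds at least $\min_{|u|\le\alpha}\int_{1/4}^{1/2}|u-P'|\,dq>0$ to the integral. Hence, $E_k\ge0$ and $E_k\to\infty$.

Finally, fix a large $\bar E$ and define $p_k>0$ by $p_k^2/2+P(q_k)=\bar E+E_k$. The function $p^2/2+P(q)-u_kq$ takes the same value at $(q_k,p_k)$ and $(q_{k+1},p_{k+1})$. This value is large and tends to infinity, so the level sets are periodic orbits as in Proposition 4. Therefore, some plant (21) produces the same record in closed loop, with $p_k\to\infty$. This is a contradiction. ∎

The proof exposes the obstruction: from samples alone, the controller cannot tell whether the energy it spent on failed attempts was dissipated or stored.

## 5 Particular cases

Assumptions 1 and 2 can be verified from the structure of a system, without knowing its parameters. In the mechanical systems below, $S$ is the total energy, there is no friction, and $\|y\|\le C\sqrt S$.

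- **O1** *Rigid arms without gravity.* Let the inertia matrix $M(q)>0$ be analytic and periodic, and let all joints be actuated. Take $\gamma=\theta=q-q_*$, and let $\xi$ be the momentum. If $y=\dot q\equiv0$, then the momentum vanishes, and so does the input.

- **O2** *Arms with elastic joints, without gravity.* Add motor angles $q_m$ with constant inertia and elastic energy $\frac12(q-q_m)^\top K_e(q-q_m)$, where $K_e>0$. Take $\gamma=\theta=q_m-q_*$, and let $\xi$ consist of $q-q_m$ and the momenta. If $q_m$ and $u$ are constant, the motor equation makes $q$ constant. The link equation then gives $q=q_m$, and hence $u=0$.

- **O3** *Nonlinear chains actuated at one end.* Let the masses be constant and the potential be $\sum_iU_i(q_i)+\sum_iW_i(q_{i+1}-q_i)$. Suppose that each term is analytic, has positive second derivative, and attains its minimum value zero at zero. Take $\gamma=q_1$ and $r=0$. If $u=0$ and $q_1$ is constant, then so are $q_2,q_3,\dots$ in turn, because each $W_i'$ is injective. Strict convexity gives $q=0$.

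In each case, the same reasoning applies to the linearizations, so Proposition 3 holds. In particular, for a given number of joints, one controller positions all the arms in O1 and O2.

## 6 Example

Consider the electromechanical coupling device of [1, Section 6.1], with charge $x_1$ and mass positions $x_2,x_3$:
$$\dot x_1=\frac{u-x_1/C_0}{R_1}-I,\qquad I=\frac{x_1/C_0-\dot x_2/a_0}{R_2},$$
$$m_1\ddot x_2=k_0(x_3-x_2)+\frac{I}{a_0},\qquad m_2\ddot x_3=k_0(x_2-x_3)-F(\dot x_3).$$
Here $F(s)=a_1s+a_2\tanh(m_2a_3s)$, and all parameters are positive. With $\gamma=(R_2x_1+x_2/a_0)/(R_1+R_2)$, the total energy satisfies
$$\dot S=uy-\frac{R_1R_2\dot x_1^2+\dot x_2^2/a_0^2}{R_1+R_2}-\dot x_3F(\dot x_3).$$
Measure both positions from the target. Assumption 1 then holds with $r=1$, $\theta=\gamma$, and $\xi=(x_1,x_2-x_3,\dot x_2,\dot x_3)$.

If $u$ is constant and $y\equiv0$, then $\xi$ is bounded. By LaSalle's principle, $\dot x_1=\dot x_2=\dot x_3=0$ on its limit set. There, the equations give successively $x_2=x_3$, $x_1=0$, and $u=0$. The linearization is the same device with linear friction, so Assumption 2 holds.

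Hence, delayed samples of $\gamma$ on any rich schedule suffice to bring both masses to the target, for any voltage limit and all parameter values.

## 7 Concluding remarks and future work

For analytic passive systems satisfying Assumptions 1 and 2, damping injection needs no model, even under slow sampling, long known delays, and tight saturation. The integrable output of [1] is what makes this possible, since samples of the passive output itself do not suffice. Energy shaping at a target that is not an energy minimum does not share this property.

The convergence rate obtained here is plant-dependent and may be very slow. Measurement noise, unknown delays, and controllers with bounded memory remain to be studied.

## References

[1] P. Borja, C. Chan-Zheng, and J. M. A. Scherpen. Stabilization of physical systems via saturated controllers with only partial state measurements. arXiv:2109.08111, 2021.

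[2] J. E. Colgate and G. G. Schenkel. Passivity of a class of sampled-data systems: application to haptic interfaces. *J. Robotic Systems*, 14, 1997.

[3] S. Stramigioli, C. Secchi, A. J. van der Schaft, and C. Fantuzzi. Sampled data systems passivity and discrete port-Hamiltonian systems. *IEEE Trans. Robotics*, 21, 2005.

[4] K. Shi, I. R. Petersen, and I. G. Vladimirov. Discrete-time negative imaginary systems from ZOH sampling. arXiv:2312.05419, 2023.

[5] I. Karafyllis and M. Krstic. Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold. *IEEE Trans. Automatic Control*, 57, 2012.

[6] L. Bhan, P. Quawas, M. Krstic, and Y. Shi. Sampling-horizon neural operator predictors for nonlinear control under delayed inputs. arXiv:2603.29119, 2026.

[7] K. Yakoubi and Y. Chitour. Linear systems subject to input saturation and time delay: global asymptotic stabilization. *IEEE Trans. Automatic Control*, 52, 2007.

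[8] F. Mazenc, M. Malisoff, and T. N. Dinh. Robustness of nonlinear systems with respect to delay and sampling of the controls. *Automatica*, 49, 2013.

[9] C. K. Paul and P. Jagtap. Velocity-free funnel control of Euler-Lagrange systems: an artificial-delay approach. arXiv:2611.16707, 2026.

[10] B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters*, 6, 1985.

[11] F. Xue and L. Guo. On limitations of the sampled-data feedback for nonparametric dynamical systems. *J. Systems Science and Complexity*, 15, 2002.

[12] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[13] J. Langford, A. J. Smola, and M. Zinkevich. Slow learners are fast. *NIPS*, 2009.

[14] N. M. Boffi, S. Tu, and J.-J. E. Slotine. Nonparametric adaptive control and prediction: theory and randomized algorithms. *J. Machine Learning Research*, 23, 2022.

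[15] M. Fu and B. R. Barmish. Adaptive stabilization of linear systems via switching control. *IEEE Trans. Automatic Control*, 31, 1986.

[16] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Science*, 12, 2002. arXiv:math/0111135.

[17] H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36, 1934.
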